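# Minimax-Optimal Multiplier Bootstrap for Federated Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the law of the last-iterate error of federated linear stochastic approximation can be estimated from data. With $N$ agents, step size $\eta_t$, $H_t$ local steps in round $t$, and $n_t$ observations per agent, the minimax error in convex distance is of order $(1+\sqrt{N\eta_t}(H_t-1))/\sqrt{Nn_t}$. It is attained, without logarithmic factors, by a one-pass multiplier bootstrap that estimates no matrix and adds no communication round. The rate is always $O(t^{-1/2})$. It improves the bootstrap theorem of Levin et al. (2026) by a power of $t$ and removes their condition that $H_t$ grow more slowly than $\eta_t^{-1/2}$. The observations may be discrete.

## 1 Introduction

Federated algorithms save communication by letting each agent take several steps on its own data between averaging rounds. For linear equations, the resulting method is called FedLSA. To put a confidence region around its last iterate $\theta_t$, one has to estimate the law of the error $\theta_t-\theta_\star$.

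The best guarantee we know for this problem is Theorem 4 of Levin et al. (2026). For $\eta_t\asymp t^{-\gamma_\eta}$ and $H_t\asymp t^{\gamma_H}$, their multiplier bootstrap has convex-distance error at most

$$t^{-\gamma_\eta/2}+N^{1/2}t^{\gamma_H-\gamma_\eta/2} \tag{1}$$

up to logarithms, provided $1/2\le\gamma_\eta<1$, $\gamma_H<\gamma_\eta/2$ and $N\le t$. This bound is always slower than $t^{-1/2}$. It also worsens with more agents or more local steps, although both bring more data. The first term arises because the replicates, like the iterate, remember only about $1/\eta_t$ steps. The second is the heterogeneity bias measured in standard deviations.

We construct a bootstrap that learns from a fixed fraction of the data stream and reproduces the bias. Put $\gamma=\gamma_\eta-\gamma_H$, $n_t=\sum_{s\le t}H_s$, $\Lambda_t=\sqrt{N\eta_t}\,(H_t-1)$ and

$$r_t=\frac{1+\Lambda_t}{\sqrt{Nn_t}}\ \lesssim\ N^{-1/2}t^{-(1+\gamma_H)/2}+t^{-(1+\gamma)/2}. \tag{2}$$

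The results below hold for $0<\gamma_\eta<1$, $0\le\gamma_H\le\gamma_\eta$, and polynomially many agents.

- The bootstrap has expected error $O(r_t)$ (Theorem 3), and so does the coverage of its confidence intervals (Corollary 2).
- For $N\ge2$, no estimator has smaller worst-case order, even with all observations pooled (Theorem 4).
- Centred at its mean, $\theta_t$ is Gaussian up to the optimal error $\sqrt{\eta_t/N}$ (Theorem 2). Centred at $\theta_\star$, it cannot in general be approximated by a symmetric law unless $\Lambda_t\to0$ (Proposition 2).

For fixed $N$, the rates compare as follows.

| Schedule | Bound (1) | Optimal rate (2) |
|---|---|---|
| $\gamma_H=0$ | $t^{-\gamma_\eta/2}$ | $t^{-1/2}$ |
| $\gamma_\eta=0.6,\ \gamma_H=0.2$ | $t^{-0.1}$ | $t^{-0.6}$ |
| $\gamma_H=\gamma_\eta/2$ | not covered | $t^{-1/2-\gamma_\eta/4}$ |
| $\gamma_H=\gamma_\eta$ | not covered | $t^{-1/2}$ |

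**Notations and definitions.** Vectors and tensors carry the Euclidean norm $|\cdot|$, and operators the operator norm $\|\cdot\|$. The $L^q$ norm is $\|\cdot\|_q$. The convex distance is $\mathsf d_C(P,Q)=\sup_B|P(B)-Q(B)|$ over convex Borel sets $B$. We also apply it to random vectors and signed measures. The $j$-th cumulant of a random vector or matrix $Y$, or of its law, is

$$\kappa_j(Y)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{V\in\mathcal P}\mathbb E[Y^{\otimes V}].$$

Here $\mathcal P$ runs over partitions of $[j]=\{1,\dots,j\}$, and $Y^{\otimes V}$ occupies the tensor slots in $V$.

## 2 Related Work

**Federated stochastic approximation.** Mangold et al. (2024) quantify the heterogeneity bias of FedLSA and remove it with control variates. Mangold et al. (2025) reduce the bias of federated averaging by extrapolation. Both change the estimator, whereas we keep it and estimate its law. Our procedure uses the minibatch method, which has no client drift (Woodworth et al., 2020), as a reference sequence.

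**Gaussian approximation for SGD and SA.** Bonnerjee et al. (2025) prove Berry–Esseen bounds for local SGD with a fixed number of local steps. Levin et al. (2026) allow this number to grow, using the inequality of Shao and Zhang (2022). For single-agent *averaged* LSA, Butyrin et al. (2026) obtain $n^{-1/2}$ rates for both Gaussian and bootstrap approximation. For the last iterate, Proposition 2 shows that a proof passing through a Gaussian law cannot give (2).

**Statistical inference.** Asymptotic methods for federated averages appear in Li et al. (2022) and Gu and Chen (2024). The online multiplier bootstrap is due to Fang et al. (2018). Li, Lei and Wu (2026) resample influential noise terms to calibrate a client's last iterate in homogeneous decentralized SGD.

We borrow several classical ideas. Our weights are the rescaled bootstrap weights of Rao and Wu (1988), with one draw per stratum. The expansion in connected diagrams follows Leonov and Shiryaev (1959). Passing from cumulant bounds to distributions is the method of Saulis and Statulevičius (1991). The stopping time on the frequency in Appendix B comes from the Fourier analysis of self-similar and self-affine measures; see Li and Sahlsten (2019).

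## 3 Federated LSA Setting

The agents seek the solution of $\bar A\theta_\star=\bar b$, where $\bar A=N^{-1}\sum_c\bar A^c$ and $\bar b=N^{-1}\sum_c\bar b^c$. Agent $c$ observes pairs $(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A^c,\bar b^c)$. We encode an observation and a parameter as

$$Y=\begin{pmatrix}A&-b\\0&0\end{pmatrix},\qquad x=\begin{pmatrix}\theta\\1\end{pmatrix}.$$

Identifying $\mathbb R^d\times\{0\}$ with $\mathbb R^d$, we have $Yx=A\theta-b$. Let $\pi_c$ be the law of $Y$ at agent $c$.

**Federated LSA algorithm.** Fix $\theta_0$. In round $s$, every agent starts from $\theta_{s-1}$ and takes $H_s$ steps $x\mapsto(I-\eta_sY)x$, each with a new observation. The average of the $N$ results is $\theta_s$.

**A1.** There are $a,\eta_\infty>0$ such that $\|I-u\bar A^c\|\le1-2au$ for all $c$ and $0<u\le\eta_\infty$.

**A2.** All observations are independent, and those of agent $c$ have law $\pi_c$. For some $K,\lambda>0$, we have $\|Y\|\le K$ almost surely and $N^{-1}\sum_c\operatorname{Cov}_{\pi_c}(A\theta_\star-b)\succeq\lambda I$.

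**S.** The schedule is $\eta_s=c_\eta(1+s)^{-\gamma_\eta}$ and $H_s=\lceil c_H(1+s)^{\gamma_H}\rceil$, with $c_\eta,c_H>0$, $0<\gamma_\eta<1$ and $0\le\gamma_H\le\gamma_\eta$. If $\gamma_H=\gamma_\eta$, then $c_\eta c_H<h_0$, where $h_0>0$ depends only on $a,\eta_\infty,K,\lambda$. Finally, $N\le t^\nu$ for an arbitrary fixed $\nu\ge0$.

By Jensen's inequality, A1 follows from the moment contraction assumed by Levin et al. (2026). A2 is their noise condition, with the bound on $b$ made uniform over agents. Together they give $|\theta_\star|\le K/(2a)$.

Fix $D\ge\nu+2$ and an integer $J\ge3$ with $(J-1)\gamma_\eta/2\ge D+1$. **All results assume A1, A2, S and $t\ge t_*$.** The threshold $t_*$, the constants $C$, and the constants in $\lesssim$ and $\asymp$ depend only on $d,D,J,|\theta_0|$ and the constants in the assumptions. They do not depend on $t$ or $N$. A quantity is *negligible* if it is $O(t^{-m})$ for every fixed $m$, with the same uniformity.

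## 4 Cumulant bounds for FedLSA

### 4.1 Error Decomposition for FedLSA

Fix the target round $t$ and abbreviate

$$\eta=\eta_t,\quad H=H_t,\quad n=n_t,\quad \ell=\log t,\quad h=\eta H,\quad g=\eta(H-1),\quad \epsilon=\sqrt{\eta/N}.$$

Then $\Lambda_t=g/\epsilon$, $h\le h_0$ and $n\eta\asymp t^{1-\gamma}$. Also $t^{-D}=o(r_t)$ and $t^{-D}=o(\epsilon^2)$.

The *window* consists of the last $L=\lceil\ell^2/h\rceil$ rounds, namely those after $t_0=t-L$. Since $L=o(t)$, throughout the window

$$\eta\le\eta_s\le2\eta,\qquad H/2\le H_s\le H,\qquad H_s-1\ge(H-1)/2.$$

Number its local steps $k=1,\dots,M$, so that $M\le LH\le2\ell^2/\eta$. Step $k$ belongs to round $s(k)$, has size $\alpha_k=\eta_{s(k)}$, and has lag $\tau_k=\eta(M-k)$. We will often use

$$\sum_{k,c}\epsilon^2(1+\tau_k)^3e^{-a\tau_k/2}=\eta\sum_k(1+\tau_k)^3e^{-a\tau_k/2}\lesssim1. \tag{3}$$

To treat the real and bootstrap recursions together, let $\mu=(\mu_k^c)$ be an array of laws of bounded matrices with zero last row. Let $\theta_s(\mu)$ be FedLSA started from $\theta_{t_0}(\mu)=0$ and driven by independent $Y_k^c\sim\mu_k^c$. The array with entries $\pi_c$ is denoted by $\pi$. With $\hat Y_k^c$ the mean of $\mu_k^c$, define the *reference sequence*

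$$\vartheta_{t_0}(\mu)=0,\qquad \vartheta_s(\mu)=\vartheta_{s-1}(\mu)-\frac{\eta_s}N\sum_c\sum_{k:\,s(k)=s}\hat Y_k^c\begin{pmatrix}\vartheta_{s-1}(\mu)\\1\end{pmatrix}. \tag{4}$$

The bias caused by local training is $\beta(\mu)=\mathbb E\theta_t(\mu)-\vartheta_t(\mu)$.

For matrix laws $P,Q$, put $\rho_j(P,Q)=\sum_{i\le j}\|\kappa_i(P)-\kappa_i(Q)\|$. Call $\mu$ *admissible* if each $\mu_k^c$ is supported on $\|Y\|\le4K$ and $\rho_2(\mu_k^c,\pi_c)\le\delta_0$. The constants $\delta_0$ and $h_0$ are chosen in Appendix A.

**Lemma 1.** If $\theta_t(\pi)$ uses the actual observations of the window, then $\|\theta_t-\theta_t(\pi)\|_2$ is negligible.

**Lemma 2.** The difference $\vartheta_t(\pi)-\theta_\star$ is negligible. For admissible $\mu$, we have $|\beta(\mu)|\lesssim g$. If admissible arrays $\mu,\tilde\mu$ differ only at $(k,c)$, then

$$|\beta(\mu)-\beta(\tilde\mu)|\lesssim g\,\epsilon^2e^{-a\tau_k/4}\rho_1(\mu_k^c,\tilde\mu_k^c).$$

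### 4.2 Cumulant Bounds

**Theorem 1.** Let $\mu$ be admissible and $t_0<s\le t$.

(a) If $j\ge2$ and $j^4\eta\le1/C$, then $|\kappa_j(\theta_s(\mu))|\le(Cj^4\epsilon^2)^{j-1}$.

(b) If $\tilde\mu$ is admissible and differs from $\mu$ only at $(k,c)$, then for $2\le j\le J$,

$$|\kappa_j(\theta_t(\mu))-\kappa_j(\theta_t(\tilde\mu))|\lesssim\epsilon^{2j}e^{-a\tau_k/2}\rho_J(\mu_k^c,\tilde\mu_k^c).$$

(c) If $s\ge t_1:=t-\lfloor L/2\rfloor$, then $\operatorname{Cov}\theta_s(\mu)\succeq\epsilon^2I/C$.

## 5 Gaussian Approximation

### 5.1 Edgeworth expansion

Let $X=(\theta_t(\mu)-y)/\epsilon$, with $\mu$ admissible and $y\in\mathbb R^d$. By Theorem 1, its covariance $\Sigma$ satisfies $I/C\preceq\Sigma\preceq CI$, and $|\kappa_j(X)|\lesssim\epsilon^{j-2}$ for $3\le j\le J$. Let $\Phi_X=\mathcal N(\mathbb EX,\Sigma)$. Let $\Psi_X$ be the signed measure with Fourier transform

$$e^{\mathrm i\xi^\top\mathbb EX-\xi^\top\Sigma\xi/2}\sum_{m=0}^J\frac{Q(\xi)^m}{m!},\qquad Q(\xi)=\sum_{j=3}^J\frac{\mathrm i^j}{j!}\langle\kappa_j(X),\xi^{\otimes j}\rangle.$$

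**Proposition 1.** We have $\mathsf d_C(X,\Psi_X)\lesssim t^{-D}$ and $\mathsf d_C(\theta_t,\theta_t(\pi))\lesssim t^{-D}$.

No Cramér condition is needed, so the proposition also applies to the discrete bootstrap law.

**Corollary 1.** Let $\tilde X$ be a second vector of this form, and put $\Delta_j=|\kappa_j(X)-\kappa_j(\tilde X)|$. Then

$$\big|\mathsf d_C(X,\tilde X)-\mathsf d_C(\Phi_X,\Phi_{\tilde X})\big|\lesssim\epsilon(\Delta_1+\Delta_2)+\sum_{j=3}^J\Delta_j+t^{-D}. \tag{5}$$

In particular, $\mathsf d_C(X,\tilde X)\lesssim\sum_{j=1}^J\Delta_j+t^{-D}$.

### 5.2 Last Iterate Gaussian Approximation

**Theorem 2.** We have

$$\mathsf d_C\big(\theta_t,\mathcal N(\mathbb E\theta_t,\operatorname{Cov}\theta_t)\big)\lesssim\epsilon,\qquad \mathsf d_C\big(\theta_t,\mathcal N(\theta_\star,\operatorname{Cov}\theta_t)\big)\lesssim\epsilon+\Lambda_t.$$

The second bound has the order found in Levin et al. (2026, Theorem 3), who use the covariance of a linearized statistic. The first shows that local steps affect this rate only through the mean.

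**Lower bound.** Neither term can be removed.

**Proposition 2.** (a) There is a scalar problem with $\mathsf d_C(\theta_t,Q)\gtrsim\epsilon$ for every Gaussian law $Q$.

(b) For $N\ge2$, there is a scalar problem with $\mathsf d_C(\theta_t-\theta_\star,Q)\ge\min(1,\Lambda_t)/C-C\epsilon$ for every law $Q$ symmetric about $0$.

**Discussion.** In the problem of part (b), any bootstrap whose law approaches a centred Gaussian is inconsistent once $\gamma_H\ge\gamma_\eta/2$. The bootstrap of Levin et al. (2026) is built to approximate such a Gaussian. Passing their threshold therefore calls for a different procedure.

## 6 Multiplier bootstrap for FedLSA

### 6.1 Bootstrap procedure

While FedLSA runs, the bootstrap executes the schedule of the window slowly, spending a whole batch of observations on each local step. Step $k$ receives

$$m_k=\Big\lfloor\frac{n\eta}{4(1+\tau_k)^2}\Big\rfloor$$

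consecutive observations $Y^c_{k,1},\dots,Y^c_{k,m_k}$ from the stream of agent $c$. The batches are disjoint and start at the beginning of the stream. Note that $m_k\ge t^{(1-\gamma)/2}$ and $\sum_km_k\le n(1+\eta)/4\le n/2$.

For each replicate, draw independent uniform indices $I_k^c\in[m_k]$ and set

$$w^c_{k,i}=\frac1{m_k}+\sqrt{\frac{m_k}{m_k-1}}\Big(\mathbf 1\{i=I_k^c\}-\frac1{m_k}\Big).$$

The replicate starts at $0$. At step $k$, agent $c$ performs

$$\theta^{\mathsf b,c}\leftarrow\theta^{\mathsf b,c}-\alpha_k\sum_{i=1}^{m_k}w^c_{k,i}\big(A^c_{k,i}\theta^{\mathsf b,c}-b^c_{k,i}\big).$$

The agents average after the last step of each window round. Call the final result $\theta_t^{\mathsf b}$. They also compute one reference point $\vartheta_t$, shared by all replicates, from (4) with $\hat Y_k^c=m_k^{-1}\sum_iY^c_{k,i}$. Our estimate of the law of $\theta_t-\theta_\star$ is the law of $\theta_t^{\mathsf b}-\vartheta_t$ under $\mathbb P^{\mathsf b}$, the conditional probability given the data.

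All sums can be accumulated as observations arrive. A replicate needs $O(d)$ memory per agent and at most one evaluation of $A\theta-b$ per observation. To average, it waits for the next communication of FedLSA and skips fewer than $H$ observations meanwhile. Thus no round is added, and the procedure ends within the first $n/2+LH\le n-M$ observations of each agent.

### 6.2 Bootstrap validity

Put

$$\mathcal E_t=\sup_{B\text{ convex}}\big|\mathbb P^{\mathsf b}(\theta_t^{\mathsf b}-\vartheta_t\in B)-\mathbb P(\theta_t-\theta_\star\in B)\big|.$$

Rescaling both vectors by $\eta_t^{-1/2}$ does not change $\mathcal E_t$.

**Theorem 3 (Bootstrap validity).** We have $\mathbb E\mathcal E_t\le Cr_t$. Moreover, for every $u\ge1$,

$$\mathbb P(\mathcal E_t>Cu\,r_t)\le e^{-u^2}+\exp(-t^{(1-\gamma)/3}).$$

**Proof sketch.** By Corollary 1, it suffices to match finitely many cumulants. The bootstrap mean estimates $\beta(\pi)$ without bias, and Lemma 2 controls its fluctuation. The factor $\sqrt{m_k/(m_k-1)}$ cancels the leading bias of the covariance. Higher normalized cumulants have size $O(\epsilon)$ and are estimated to within $\epsilon/\sqrt{n\eta}=(Nn)^{-1/2}$. Appendix C contains the proof.

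**Corollary 2 (Confidence intervals).** Fix $v\ne0$ and $\alpha\in(0,1)$. Let $q_\alpha$ denote the $\alpha$-quantile of $v^\top(\theta_t^{\mathsf b}-\vartheta_t)$ under $\mathbb P^{\mathsf b}$. Then

$$\big|\mathbb P\big(v^\top\theta_t-q_{1-\alpha/2}\le v^\top\theta_\star\le v^\top\theta_t-q_{\alpha/2}\big)-(1-\alpha)\big|\lesssim r_t.$$

**Lower bound.** Let $\mathcal M$ be the class of problems satisfying A1 and A2 with $a=\eta_\infty=\lambda=1/2$ and $K=2+\sqrt d$.

**Theorem 4 (Minimax rate).** If $N\ge2$, then

$$\inf_{\hat Q}\ \sup_{(\pi_c)\in\mathcal M}\ \mathbb E\,\mathsf d_C\big(\hat Q,\operatorname{Law}(\theta_t-\theta_\star)\big)\asymp r_t,$$

where $\hat Q$ ranges over all estimators based on the $Nn_t$ observations.

**Discussion.** The two parts of $r_t$ are the costs of learning the variance and the bias. At $\gamma_H=\gamma_\eta$, the iterate need not converge to $\theta_\star$, yet the intervals remain valid at rate $t^{-1/2}$. Unlike the recursion of Levin et al. (2026), the one-pass implementation needs the target round $t$ in advance. Theorem 4 concerns estimation of the law, and we make no optimality claim for coverage.

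## 7 Conclusion

The law of the FedLSA error can be estimated in one pass at the rate $r_t$, and no faster in the worst case. This covers all polynomial schedules with $0<\gamma_\eta<1$ for which $\eta_tH_t$ stays below a small constant. The dimension is fixed throughout. We have not tracked the constants or studied the procedure numerically.

# Appendix

## A Proofs for cumulant bounds

We require $\delta_0\le a$ and $h_0\le\min\{1/8,\eta_\infty/2,1/(20K)\}$. One further restriction appears in the proof of Theorem 1(c). For admissible $\mu$, the upper left block $\hat A_k^c$ of $\hat Y_k^c$ then satisfies

$$\|I-u\hat A_k^c\|\le1-au,\qquad 0<u\le\eta_\infty. \tag{6}$$

Consequently, each mean update $I-u\hat Y_k^c$ preserves the set $\{(\theta,1):|\theta|\le4K/a\}$.

### A.1 Proof of Lemma 1

Write one round as $\theta_s=\Gamma_s\theta_{s-1}+\zeta_s$, where the pairs $(\Gamma_s,\zeta_s)$ are independent. For small $\alpha$, (6) gives

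$$\mathbb E|(I-\alpha A)v|^2\le\big((1-a\alpha)^2+16K^2\alpha^2\big)|v|^2\le(1-a\alpha)|v|^2,$$

and the same holds for $A^\top$. By independence and Jensen's inequality over agents, every admissible array satisfies

$$\max\{\mathbb E|\Gamma_sv|^2,\mathbb E|\Gamma_s^\top v|^2\}\le e^{-ah/2}|v|^2. \tag{7}$$

After a bounded number of rounds, each local step $\theta\mapsto\theta'$ of the original algorithm satisfies $\|\theta'\|_2\le(1-a\eta_s/2)\|\theta\|_2+K\eta_s$. Hence $\|\theta_{t_0}\|_2\lesssim1$. Since $\theta_t-\theta_t(\pi)=\Gamma_t\cdots\Gamma_{t_0+1}\theta_{t_0}$, its second moment is $O(e^{-a\ell^2/2})$. ∎

### A.2 Proof of Lemma 2

Let $\bar\theta_s=\mathbb E\theta_s(\mu)$, and let $\bar x_k^c=(\bar\theta_k^c,1)$ be the mean state of agent $c$ just before step $k$. These means follow FedLSA with inputs $\hat Y_k^c$. Round $s$ acts on $(\bar\theta_{s-1},1)$ and $(\vartheta_{s-1},1)$ by the respective matrices

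$$\frac1N\sum_c\prod_{s(k)=s}(I-\eta_s\hat Y_k^c),\qquad \frac1{NH_s}\sum_c\sum_{s(k)=s}(I-\eta_sH_s\hat Y_k^c).$$

Their difference has norm at most $(1+8K\eta)^H-1-8K\eta H\lesssim hg$. By (6), their upper left blocks $G_s$ and $G_s'$ have norm at most $e^{-ah/2}$, and all states are bounded. Therefore

$$|\bar\theta_s-\vartheta_s|\le e^{-ah/2}|\bar\theta_{s-1}-\vartheta_{s-1}|+Chg.$$

At most $H-1$ steps of a round precede step $k$, so

$$|\bar\theta_s-\vartheta_s|\lesssim g,\qquad|\bar\theta_k^c-\vartheta_{s(k)-1}|\lesssim g. \tag{8}$$

Next, $\bar A\theta_\star=\bar b$ gives $\vartheta_s-\theta_\star=G_s'(\vartheta_{s-1}-\theta_\star)+O(h\delta_0)$, with no remainder when $\mu=\pi$. Thus

$$|\vartheta_s-\theta_\star|\lesssim e^{-a(s-t_0)h/2}+\delta_0, \tag{9}$$

and $\delta_0$ can be dropped when $\mu=\pi$. The constants in (8) and (9) depend only on $a$ and $K$. This proves the first two claims.

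Now add a matrix $W$ to the single mean $\hat Y_k^c$, and let $s=s(k)$. The vectors $\bar\theta_t$ and $\vartheta_t$ change by exactly

$$-\frac{\alpha_k}NG_t\cdots G_{s+1}U\,W\bar x_k^c\qquad\text{and}\qquad-\frac{\alpha_k}NG_t'\cdots G_{s+1}'\,W\binom{\vartheta_{s-1}}1. \tag{10}$$

Here $U$ is the product of the remaining factors $I-\eta_s\hat A_i^c$ of that round, so $\|U\|\le1$ and $\|U-I\|\lesssim g$. Telescope the two products and use (8). The expressions in (10) differ by at most

$$C\epsilon^2g\,(1+(t-s)h)\,e^{-a(t-s)h/2}\|W\|.$$

The last claim follows because $\tau_k\le(t-s+1)h$. ∎

### A.3 Proof of Theorem 1

We prove (a) for $s=t$. For smaller $s$, end the window at round $s$ and measure lags from there.

**Diagram expansion.** Let $x_0=(0,1)$. Given a label $c_s\in[N]$ for each round, put

$$x^{\mathbf c}=(I-\alpha_MY_M^{c_{s(M)}})\cdots(I-\alpha_1Y_1^{c_{s(1)}})x_0.$$

Then $(\theta_t(\mu),1)$ is the average of $x^{\mathbf c}$ over all label sequences. By multilinearity, its $j$-th cumulant is the average of the joint cumulant of $x^{\mathbf c^1},\dots,x^{\mathbf c^j}$ over $j$ independent uniform label sequences.

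Fix the labels. For $V\subseteq[j]$, let $T_{k,V}$ be the joint cumulant of the step-$k$ matrices in the slots $V$. By independence of the agents,

$$T_{k,V}=\begin{cases}I-\alpha_k\hat Y_k^c,&V=\{i\},\ c^i_{s(k)}=c,\\(-\alpha_k)^{|V|}\kappa_{|V|}(\mu_k^c),&|V|\ge2,\ c^i_{s(k)}=c\text{ for all }i\in V,\\0,&\text{the labels in }V\text{ disagree}.\end{cases}$$

A *diagram* is a sequence $(\mathcal P_1,\dots,\mathcal P_M)$ of partitions of $[j]$. Its value is

$$\Big(\bigotimes_{V\in\mathcal P_M}T_{M,V}\Big)\cdots\Big(\bigotimes_{V\in\mathcal P_1}T_{1,V}\Big)x_0^{\otimes j}.$$

Its *vertices* are the pairs $(k,V)$ with $V\in\mathcal P_k$ and $|V|\ge2$. They determine the diagram. It is *connected* if these sets $V$ link all of $[j]$, in which case $\sum(|V|-1)\ge j-1$.

Independence over $k$ and the moment–cumulant formula at each step show that $\mathbb E\bigotimes_ix^{\mathbf c^i}$ is the sum of all diagram values. Values factor over connected components. Grouping diagrams by their components therefore reproduces the moment–cumulant formula, which determines cumulants uniquely. Hence the joint cumulant is the sum over connected diagrams.

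**The value of one diagram.** There are at most $i^i$ ordered partitions of $[i]$, so $\|\kappa_i(\mu_k^c)\|\le(4Ki)^i$. A vertex thus has norm at most $(8Kj\eta)^{|V|}$.

In each slot, the singleton factors before its first vertex turn $x_0$ into a bounded vector. A vertex maps each of its slots into $\mathbb R^d\times\{0\}$. Later singleton factors preserve this subspace and have norm at most $1-a\eta$ on it.

Let $k_1$ be the time of the first vertex, and follow one slot of that vertex. At every later step, the slot either contracts or meets another vertex. Charging a factor $2\ge(1-a\eta)^{-1}$ to each vertex, we bound the value by

$$C^je^{-a\tau_{k_1}}\prod_{\text{vertices}}w^{|V|},\qquad w=16Kj\eta. \tag{11}$$

**Averaging the labels.** For a connected diagram, choose a spanning tree of $[j]$ with each edge contained in a vertex. The value vanishes unless, for every edge, the two labels agree in the round of that vertex. Removing leaves one at a time shows that this event has probability $N^{1-j}$.

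**Proof of (a).** Let $z=(C_2j^4\eta)^{-1}$ with $C_2$ large. In the stated range of $j$, we have $z\ge1$ and $jwz\le1/2$. Also

$$\sigma:=\sum_{V\subseteq[j],\,|V|\ge2}w^{|V|}z^{|V|-1}\le z^{-1}\sum_{i\ge2}(jwz)^i\le2z(jw)^2\le a\eta/2.$$

For a connected diagram, $\prod w^{|V|}\le z^{1-j}\prod w^{|V|}z^{|V|-1}$. The sum of the last product over all sets of vertices with first time $k_1$ is at most $\sigma e^{\sigma(M-k_1+1)}$. Consequently,

$$|\kappa_j(\theta_t(\mu))|\le C^j(Nz)^{1-j}\sum_{k_1}\sigma e^\sigma e^{-a\tau_{k_1}/2}\le(Cj^4\epsilon^2)^{j-1}.$$

**Proof of (b).** Only the factors at time $k$ change. Telescope over the blocks of $\mathcal P_k$. Each resulting term has one marked block $V_0$, possibly a singleton, whose factor is

$$(-\alpha_k)^{|V_0|}\big(\kappa_{|V_0|}(\mu_k^c)-\kappa_{|V_0|}(\tilde\mu_k^c)\big)\,\mathbf 1\{c^i_{s(k)}=c\text{ for all }i\in V_0\}.$$

This factor also maps its slots into $\mathbb R^d\times\{0\}$. We may therefore count it as a vertex in (11), with weight $2(2\eta)^{|V_0|}\rho$, where $\rho=\rho_J(\mu_k^c,\tilde\mu_k^c)$. After multiplication by $z^{|V_0|-1}$ and summation over $V_0$, it contributes $O(\eta\rho)$.

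The first vertex is either at time $k$ or is an earlier unmarked one. The unmarked vertices and the decay factor therefore contribute at most

$$e^{-a\tau_k}e^{\sigma(M-k+1)}+\sum_{k_1<k}\sigma e^{-a\tau_{k_1}}e^{\sigma(M-k_1+1)}\lesssim e^{-a\tau_k/2}.$$

The spanning-tree event is invariant under permutations of the agents. Conditionally on it, a given label equals $c$ with probability $1/N$. The label probability is thus at most $N^{-j}$. The total is $O(N^{-j}z^{1-j}\eta\rho\,e^{-a\tau_k/2})$, which is (b).

**Proof of (c).** Fix a unit vector $v$. Orthogonal projection onto functions of single inputs gives

$$\operatorname{Var}(v^\top\theta_s(\mu))\ge\sum_{k,c}\operatorname{Var}\big(\mathbb E[v^\top\theta_s(\mu)\mid Y_k^c]\big)=\sum_{k,c}\frac{\alpha_k^2}{N^2}\operatorname{Var}\big(v^\top P_k^cY_k^c\bar x_k^c\big).$$

Here $s(k)\le s$, and $P_k^c=G_s\cdots G_{s(k)+1}U$ as in (10).

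Keep only the last $\lceil\delta_1/\eta\rceil$ steps up to the end of round $s$, where $0<\delta_1\le1$. For these steps, $\|P_k^c-I\|\le e^{8K\delta_1}-1$. They occur at least $L/4$ rounds after $t_0$, so (8) and (9) give $|\bar\theta_k^c-\theta_\star|\lesssim h_0+\delta_0+o(1)$. By admissibility,

$$\operatorname{Var}(v^\top P_k^cY_k^c\bar x_k^c)\ge\operatorname{Var}_{\pi_c}\big(v^\top(A\theta_\star-b)\big)-C'(\delta_1+\delta_0+h_0)-o(1),$$

where $C'$ depends only on $a$ and $K$. Choose $\delta_1,\delta_0,h_0$ so that $C'(\delta_1+\delta_0+h_0)\le\lambda/4$. Then A2 yields $\operatorname{Var}(v^\top\theta_s(\mu))\ge\delta_1\lambda\epsilon^2/2$. ∎

## B Normal approximation for FedLSA

### B.1 Proof of Proposition 1

Let $X_s=(\theta_s(\mu)-\mathbb E\theta_s(\mu))/\epsilon$, with characteristic function $\phi_s$. By translation invariance, we may take $X=X_t$. Put $p=2\lceil\ell^2\rceil$.

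**Low frequencies.** Fix $s\ge t_1$ and a unit vector $v$, and write $\chi_j=\kappa_j(v^\top X_s)$. Theorem 1 gives $\chi_2\asymp1$ and $|\chi_j|\le\omega^{j-2}$ for $3\le j\le p$, where $\omega=Cp^8\epsilon$. Note that $\omega$ is polynomially small in $t$. Define the entire function

$$f(z)=\exp\Big(\sum_{j=2}^p\chi_jz^j/j!\Big)=\sum_{m\ge0}f_mz^m.$$

On $|z|=\sqrt p$ we have $|f(z)|\le e^{C_1p}$. Cauchy's estimate gives $|f_m|\le e^{C_1p}p^{-m/2}$. For $m\le p$, the moment–cumulant formula gives $f_m=\mathbb E(v^\top X_s)^m/m!$. In particular,

$$\|v^\top X_s\|_p\le e^{C_1}\sqrt p. \tag{12}$$

Let $R=e^{-C_1-1}\sqrt p\asymp\ell$, and take real $y$ with $|y|\le R$. Since $p$ is even, $\phi_s(yv)$ differs from $\sum_{m<p}f_m(\mathrm iy)^m$ by at most $f_p|y|^p\le e^{-p}$. Also $\sum_{m\ge p}|f_m||y|^m\le2e^{-p}$. Hence

$$|\phi_s(yv)-f(\mathrm iy)|\le3e^{-p}. \tag{13}$$

The terms with $j\ge3$ in the exponent of $f(\mathrm iy)$ have total size at most $2\omega R^3=o(1)$. Thus

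$$|\phi_s(\xi)|\lesssim e^{-\ell^2/C}\qquad(R/2\le|\xi|\le R,\ s\ge t_1). \tag{14}$$

The terms with $j>J$ total at most $2R^2(\omega R)^{J-1}$. Truncating the series of $e^{Q}$ costs $O((\omega R^3)^{J+1})$. By (13) and the choice of $J$,

$$|\phi_t(\xi)-\widehat\Psi_X(\xi)|\lesssim\ell^Ct^{-D-1}\qquad(|\xi|\le R). \tag{15}$$

**High frequencies.** Let $R<|\xi|\le t^{D+2}$. Define backwards $\xi_t=\xi$ and $\xi_{s-1}=\Gamma_s^\top\xi_s$. Let $E_s$ be the event that $s$ is the largest index with $|\xi_s|\le R$. Since $\|\Gamma_{s+1}-I\|\le e^{8Kh}-1\le1/2$, on $E_s$ we also have $|\xi_s|\ge R/2$.

The event $E_s$, the vector $\xi_s$, and the difference $\xi^\top X_t-\xi_s^\top X_s$ depend only on rounds after $s$. These rounds are independent of $X_s$. Conditioning on them gives

$$|\phi_t(\xi)|\le\sum_{s=t_1}^{t-1}\mathbb E\big[\mathbf 1_{E_s}|\phi_s(\xi_s)|\big]+\mathbb P(|\xi_{t_1}|>R).$$

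The sum is negligible by (14). By (7), the last probability is at most $t^{2D+4}R^{-2}e^{-ah\lfloor L/2\rfloor/2}$, which is also negligible.

**Smoothing.** Let $Z$ be an independent standard Gaussian vector, and put $u=t^{-D}$ and $\varsigma=u/t$. Apply Fourier inversion to $\phi_t(\xi)e^{-\varsigma^2|\xi|^2/2}-\widehat\Psi_X(\xi)$. On $|\xi|\le R$, use (15) and $1-e^{-\varsigma^2|\xi|^2/2}\le\varsigma^2R^2$. On $R<|\xi|\le t^{D+2}$, both terms are negligible. On the remaining region, their Gaussian factors make the integral negligible.

The densities of $X+\varsigma Z$ and $\Psi_X$ therefore differ uniformly by $O(\ell^Ct^{-D-1})$. By (12) and Gaussian tail bounds, both have negligible absolute mass outside a ball of radius $C\ell$. Their total variation distance is thus $O(t^{-D})$.

For convex $B$, let $B^u$ be its $u$-neighbourhood, and let $B^{-u}$ be the set of points whose $u$-ball lies in $B$. Both are convex, and

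$$\mathbb P(X+\varsigma Z\in B^{-u})-\mathbb P(|Z|\ge t)\le\mathbb P(X\in B)\le\mathbb P(X+\varsigma Z\in B^u)+\mathbb P(|Z|\ge t).$$

The standard Gaussian measure of $B^u\setminus B^{-u}$ is at most $C_du$, uniformly over convex $B$ (Bhattacharya and Ranga Rao, 1976, Section 3). The density of $|\Psi_X|$ is at most a constant times that of $\mathcal N(0,CI)$. Hence $|\Psi_X|(B^u\setminus B^{-u})\lesssim u$, which proves the first claim. It also gives

$$\mathbb P(X\in B^u\setminus B^{-u})\lesssim t^{-D}. \tag{16}$$

By Lemma 1, $\mathbb P(|\theta_t-\theta_t(\pi)|\ge\epsilon u)$ is negligible. Together with (16), this proves the second claim. ∎

### B.2 Proofs of Corollary 1 and Theorem 2

The density of $\Psi_X-\Phi_X$ is a fixed finite combination of derivatives of the density of $\Phi_X$. Its coefficients are polynomials in $\kappa_3(X),\dots,\kappa_J(X)$ with no constant term. They are therefore $O(\epsilon)$, and Lipschitz in these bounded cumulants.

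As elements of $L^1$, a Gaussian density and each of its derivatives are bounded Lipschitz functions of the mean and covariance on $\mathbb R^d\times\{I/C\preceq\Sigma\preceq CI\}$. So $(\Psi_X-\Phi_X)-(\Psi_{\tilde X}-\Phi_{\tilde X})$ has total variation $O(\epsilon(\Delta_1+\Delta_2)+\sum_{j=3}^J\Delta_j)$. Likewise, $\mathsf d_C(\Phi_X,\Phi_{\tilde X})\lesssim\Delta_1+\Delta_2$. Proposition 1 now gives Corollary 1.

The same bounds give $\mathsf d_C(X,\Phi_X)\lesssim\epsilon$. Take $\mu=\pi$. By Lemma 1, the means and covariances of $\theta_t/\epsilon$ and $\theta_t(\pi)/\epsilon$ differ negligibly. With Proposition 1, this proves the first bound of Theorem 2. The second follows because Lemma 2 gives $|\mathbb E\theta_t-\theta_\star|/\epsilon\lesssim\Lambda_t+t^{-D}$. ∎

### B.3 Lower bound for Gaussian approximation

*Proof of Proposition 2(a).* At every agent, let $A=1$ and let $b$ be a centred Bernoulli$(1/4)$ variable. Then

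$$\theta_t(\pi)=N^{-1}\sum_{k,c}\alpha_k\prod_{i>k}(1-\alpha_i)\,b_k^c$$

has third cumulant of order $\epsilon^4$, and hence skewness $\varkappa\asymp\epsilon$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. By Proposition 1, the standardized distribution function is

$$F(y)=\Phi(y)-\varkappa(y^2-1)\varphi(y)/6+O(\epsilon^2).$$

Suppose a Gaussian law with mean $y_0$ is within $u\le\epsilon$ of $F$. Then $|F(y_0)-1/2|\le u$, so $y_0=O(\epsilon)$. By symmetry of that law,

$$2u\ge|F(y_0+y)+F(y_0-y)-1|=2\varphi(y)\,|y_0-\varkappa(y^2-1)/6|+O(\epsilon^2).$$

Taking $y=0$ and $y=1$ gives $\varkappa\lesssim u+\epsilon^2$. Thus $u\gtrsim\epsilon$, and Proposition 1 transfers the bound to $\theta_t$. ∎

**A heterogeneous family.** Let $d=1$ and $N\ge2$. Give agent $c$ the deterministic coefficient $a_c=1$ if $c\le N/2$, and $a_c=2$ otherwise. Let $\varpi\in[1/2,2/3]$ be the fraction of agents with $a_c=2$. For $0\le\delta\le1/8$, put $e_c=\delta(a_c-1-\varpi)$. Define $\pi^\delta$ by letting $b$ take values in $\{-1,0,1\}$, with

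$$\pi_c^\delta(b=\pm1)=\tfrac12\big(\tfrac12+\delta+e_c^2\pm e_c\big).$$

Then $b$ has mean $e_c$ and variance $1/2+\delta$. Since $\sum_ce_c=0$, we have $\theta_\star=0$.

The mean of $\theta_s(\pi^\delta)$ satisfies $\bar\theta_s=G_s\bar\theta_{s-1}-\psi_s$, where $1-4h\le G_s\le e^{-h/2}$ and

$$\psi_s=\delta\varpi(1-\varpi)\,\eta_s\sum_{i=0}^{H_s-1}\big[(1-\eta_s)^i-(1-2\eta_s)^i\big].$$

Since $h\le1/8$, the bracket lies between $i\eta_s/2$ and $i\eta_s$. Hence $\psi_s\asymp\delta hg$. Summing over the window gives

$$-\mathbb E\theta_t(\pi^\delta)/\epsilon\asymp\delta\Lambda_t. \tag{17}$$

*Proof of Proposition 2(b).* Take $\delta=1/8$. By (17) and Theorem 2, $\mathbb P(\theta_t<0)\ge\Phi(\Lambda_t/C)-C\epsilon$. A symmetric law gives $(-\infty,0)$ mass at most $1/2$. ∎

## C Multiplier bootstrap validity

### C.1 Proof of Theorem 3

Let $\hat\mu_k^c$ be the conditional law, given the data, of

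$$Y_k^{\mathsf b,c}=\sum_iw^c_{k,i}Y^c_{k,i}=\hat Y_k^c+\sqrt{\frac{m_k}{m_k-1}}\,\big(Y^c_{k,I_k^c}-\hat Y_k^c\big).$$

These random laws are independent and supported on $\|Y\|\le4K$. Given the data, $\theta_t^{\mathsf b}$ has the law of $\theta_t(\hat\mu)$, and $\vartheta_t=\vartheta_t(\hat\mu)$.

**A good event.** The mean of $\hat\mu_k^c$ is the batch mean. For $j\ge2$, its $j$-th cumulant is $(m_k/(m_k-1))^{j/2}$ times the empirical cumulant of the batch. Put $\rho_k^c=\rho_J(\hat\mu_k^c,\pi_c)$. Hoeffding's inequality for the empirical moments of order at most $J$ gives, for all $q\ge2$,

$$\|\rho_k^c\|_q\lesssim\sqrt{q/m_k}\lesssim(1+\tau_k)\sqrt{q/(n\eta)}. \tag{18}$$

It also gives $\mathbb P(\rho_k^c>\delta_0)\lesssim e^{-m_k/C}$. By a union bound, the event $\Omega=\bigcap_{k,c}\{\rho_k^c\le\delta_0\}$ fails with probability at most $\exp(-t^{(1-\gamma)/3})$. On $\Omega$, the array $\hat\mu$ is admissible.

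Below, all $L^q$ norms are taken conditionally on $\Omega$. Because $\Omega$ is a product event, the batches remain independent and (18) still holds.

Write $\mathsf V(\mu)=\operatorname{Cov}\theta_t(\mu)$. Even off $\Omega$, the bootstrap and reference states are bounded by $(1+8K\eta)^M\le e^{16K\ell^2}$. Conditioning on $\Omega$ therefore changes $\mathbb E\beta(\hat\mu)$ and $\mathbb E\mathsf V(\hat\mu)$ negligibly.

Apply Corollary 1 to $X=(\theta_t(\hat\mu)-\vartheta_t)/\epsilon$ and $\tilde X=(\theta_t(\pi)-\theta_\star)/\epsilon$. With Proposition 1, this gives $\mathcal E_t\lesssim\sum_{j\le J}\Delta_j+t^{-D}$ on $\Omega$. We bound the terms in turn.

**The mean.** By Lemma 2, $\Delta_1=|\beta(\hat\mu)-\beta(\pi)|/\epsilon$ up to a negligible term. The function $\beta$ is affine in each batch mean separately, so independence gives $\mathbb E\beta(\hat\mu)=\beta(\pi)$. Lemma 2, Lemma 3 of Appendix D, (18) and (3) yield

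$$\|\Delta_1\|_q\lesssim\frac g\epsilon\Big(\frac q{n\eta}\sum_{k,c}\epsilon^4(1+\tau_k)^2e^{-a\tau_k/2}\Big)^{1/2}+t^{-D}\lesssim\Lambda_t\sqrt{\frac q{Nn}}+t^{-D}.$$

**Higher cumulants.** Change $\pi$ into $\hat\mu$ one entry at a time. All intermediate arrays are admissible, so Theorem 1(b) gives

$$\Delta_j\lesssim\epsilon^{j-2}\sum_{k,c}\epsilon^2e^{-a\tau_k/2}\rho_k^c. \tag{19}$$

For $j\ge3$, (18) and (3) imply $\|\Delta_j\|_q\lesssim\epsilon\sqrt{q/(n\eta)}=\sqrt{q/(Nn)}$.

**Fluctuation of the covariance.** By Theorem 1(b), changing entry $(k,c)$ moves $\epsilon^{-2}\mathsf V$ by at most $C\epsilon^2e^{-a\tau_k/2}$ times the $\rho_J$-distance between the two entries. The calculation used for the mean gives

$$\epsilon^{-2}\big\|\mathsf V(\hat\mu)-\mathbb E[\mathsf V(\hat\mu)\mid\Omega]\big\|_q\lesssim\sqrt{q/(Nn)}.$$

**Bias of the covariance.** For $j=2$, a connected diagram is a nonempty set $S\subseteq[M]$ of vertex times. Let $\mathsf T_S$ be its label-averaged value for the array $\pi$, so that $\mathsf V(\pi)=\sum_S\mathsf T_S$. If $S$ meets $\iota(S)$ rounds, the two label sequences must agree in each of them. By (11),

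$$|\mathsf T_S|\lesssim e^{-a\tau_{\min S}}(C\eta^2)^{|S|}N^{-\iota(S)}.$$

Unconditionally, $Y_k^{\mathsf b,c}$ and $\hat Y_k^c$ have the mean of $\pi_c$. Their second cumulants are $(1+1/m_k)\kappa_2(\pi_c)$ and $\kappa_2(\pi_c)/m_k$, respectively. Moreover, $\mathbb E^{\mathsf b}\theta_t^{\mathsf b}$ is the output of FedLSA driven by the $\hat Y_k^c$. Apply the diagram expansion to both terms in

$$\mathbb E\mathsf V(\hat\mu)=\operatorname{Cov}(\theta_t^{\mathsf b})-\operatorname{Cov}(\mathbb E^{\mathsf b}\theta_t^{\mathsf b}).$$

This gives

$$\mathbb E\mathsf V(\hat\mu)-\mathsf V(\pi)=\sum_S\mathsf T_S\Big[\prod_{k\in S}\Big(1+\frac1{m_k}\Big)-\prod_{k\in S}\frac1{m_k}-1\Big].$$

The bracket vanishes when $|S|=1$. Otherwise it lies in $[0,2^{|S|}/m_{\min S}]$, since $m_k$ is nondecreasing.

Let $k<k'$ be the two smallest elements of $S$. Summing over the other elements costs at most $(1+2C\eta^2)^{M-k}\le e^{a\tau_k/2}$. At most $H-1$ choices of $k'$ lie in the same round as $k$. There are at most $\tau_k/\eta$ other choices, and they have $\iota(S)\ge2$. By (3),

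$$\frac{|\mathbb E\mathsf V(\hat\mu)-\mathsf V(\pi)|}{\epsilon^2}\lesssim\sum_k\frac{\eta^3}{m_k}\Big(H-1+\frac{\tau_k}{\eta N}\Big)e^{-a\tau_k/2}\lesssim\frac{g+1/N}n\lesssim r_t.$$

**Combining the bounds.** We have shown that $\|\mathcal E_t\|_q\lesssim\sqrt q\,r_t$ conditionally on $\Omega$, for every $q\ge2$. Markov's inequality with $q=2u^2$ gives the tail bound. The expectation bound follows from $q=2$ and $\mathcal E_t\le1$. ∎

### C.2 Proof of Corollary 2

The convex set $\hat B=\{y:q_{\alpha/2}\le v^\top y\le q_{1-\alpha/2}\}$ depends only on the batches. These precede the window, so $\hat B$ is independent of the vector $\theta_t(\pi)$ of Lemma 1.

By that lemma and (16), applied conditionally on the batches, replacing $\theta_t$ by $\theta_t(\pi)$ changes $\mathbb P(\theta_t-\theta_\star\in\hat B)$ by $O(t^{-D})$. Independence and Proposition 1 then give

$$\big|\mathbb P(\theta_t-\theta_\star\in\hat B)-\mathbb E\,\mathbb P^{\mathsf b}(\theta_t^{\mathsf b}-\vartheta_t\in\hat B)\big|\le\mathbb E\mathcal E_t+Ct^{-D}.$$

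On $\Omega$, Proposition 1 shows that every hyperplane has bootstrap probability $O(t^{-D})$. So on $\Omega$ the bootstrap probability of $\hat B$ is $1-\alpha+O(t^{-D})$. Theorem 3 completes the proof. ∎

### C.3 Proof of Theorem 4

The upper bound is Theorem 3, whose constants are uniform over $\mathcal M$. For the lower bound we use Le Cam's two-point method. First let $d=1$. Take $\pi^0$ and $\pi^\delta$ from Appendix B.3, with $\delta=\delta_2/\sqrt{Nn}$ for a small constant $\delta_2>0$. Both belong to $\mathcal M$ and have $\theta_\star=0$.

The point masses of $\pi_c^\delta$ and $\pi_c^0$ differ by $O(\delta)$, and those of $\pi_c^0$ are at least $1/4$. The Kullback–Leibler divergence between the laws of the full data sets is therefore $O(Nn\delta^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$ when $\delta_2$ is small.

Since $\rho_J(\pi_c^\delta,\pi_c^0)\lesssim\delta$, the array $\pi^\delta$ is admissible for the problem $\pi^0$. Compare $X=\theta_t(\pi^0)/\epsilon$ with $\tilde X=\theta_t(\pi^\delta)/\epsilon$:

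- By (17), $\Delta_1\asymp\delta\Lambda_t$.
- Both iterates are the same deterministic linear combination of the observations $b$. Their variances thus have ratio $1+2\delta$, and $\Delta_2\asymp\delta$.
- As in (19), $\Delta_j\lesssim\epsilon\delta$ for $3\le j\le J$.

Hence $\Delta_1+\Delta_2\asymp r_t\to0$. Let $\sigma,\tilde\sigma\asymp1$ be the two standard deviations, and recall that $\mathbb EX=0$. At the points $\pm1$, the arguments of the two Gaussian distribution functions differ by $\pm(1/\sigma-1/\tilde\sigma)+\mathbb E\tilde X/\tilde\sigma$. For one choice of sign, this has absolute value of order $\Delta_1+\Delta_2$. So $\mathsf d_C(\Phi_X,\Phi_{\tilde X})\gtrsim r_t$, while the right side of (5) is $o(r_t)$.

By Proposition 1, the laws $Q_0,Q_\delta$ of $\theta_t$ under the two problems satisfy $\mathsf d_C(Q_0,Q_\delta)\gtrsim r_t$. For any estimator $\hat Q$, integrate the triangle inequality against the common part of the two data laws, which has mass at least $1/2$:

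$$\mathbb E_0\,\mathsf d_C(\hat Q,Q_0)+\mathbb E_\delta\,\mathsf d_C(\hat Q,Q_\delta)\ge\tfrac12\mathsf d_C(Q_0,Q_\delta)\gtrsim r_t.$$

In dimension $d$, use $d$ independent copies of the scalar problem. The divergence is multiplied by $d$, which is absorbed into $\delta_2$. The convex distance is at least that between the first coordinates. ∎

## D Technical results

The following is a form of the bounded-differences inequality of Kontorovich (2014).

**Lemma 3.** Let $U_1,\dots,U_m$ be independent, and let $R_i\ge0$ be functions with $\|R_i(U_i)\|_q\le v_i\sqrt q$ for all $q\ge2$. Let $F(U_1,\dots,U_m)$ take values in a Euclidean space of fixed dimension. Suppose that replacing its $i$-th argument $u$ by $u'$ changes $F$ by at most $R_i(u)+R_i(u')$. Then

$$\|F-\mathbb EF\|_q\lesssim\Big(q\sum_iv_i^2\Big)^{1/2}\qquad(q\ge2).$$

*Proof.* It suffices to treat one coordinate. The $i$-th increment $d_i$ of the Doob martingale satisfies $|d_i|\le R_i(U_i)+\mathbb ER_i(U_i)$, and this bound is independent of $U_1,\dots,U_{i-1}$. Conditionally on these variables, $d_i$ is therefore centred with $L^q$ norms at most $2v_i\sqrt q$. The moment characterization of sub-Gaussian variables gives

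$$\mathbb E[e^{yd_i}\mid U_1,\dots,U_{i-1}]\le e^{Cy^2v_i^2}\qquad(y\in\mathbb R).$$

Iterating, $\mathbb Ee^{y(F-\mathbb EF)}\le e^{Cy^2\sum_iv_i^2}$, which implies the stated moment bound. ∎
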